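\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\pk}{pk}
\DeclareMathOperator{\dd}{dd}
\DeclareMathOperator{\st}{st}

\title{Peak heights modulo $k$ and double descents\\ on $k$-Dyck paths in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Burstein proved that the numbers of peaks of a $k$-Dyck path in the $k$ height classes modulo $k$, together with its number of double descents, have a symmetric joint distribution. We prove this for $k$-Dyck paths in an orthant of any dimension, with an independent permutation of the statistics in each coordinate. For $k\ge2$, these paths have a non-D-finite generating function already in dimension two. The proof is bijective and also applies to walks and bridges with level steps. Finally, we determine for every naturally labeled poset exactly when the underlying local symmetry holds for the descents of its linear extensions.
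\end{abstract}

\section{Introduction}\label{sec:intro}

Fix positive integers $k$ and $d$, let $\epsilon_1,\dots,\epsilon_d$ be the standard basis of $\mathbb{Z}^d$, and consider the steps
\[
s_0=\epsilon_1,\qquad s_i=\epsilon_{i+1}-k\epsilon_i\quad(1\le i\le d-1),\qquad s_d=-k\epsilon_d.
\]
A \emph{$d$-dimensional $k$-Dyck path} of \emph{down-size} $n\ge1$ is a path with these steps that goes from the origin to the origin, stays in the nonnegative orthant, and has $n$ steps $s_d$. Equivalently, it is a word with $n_i=k^{d-i}n$ letters $s_i$ in which every prefix has at least $k$ times as many letters $s_{i-1}$ as letters $s_i$, for each $i\ge1$. For $d=1$, these are the usual $k$-Dyck paths. For $k=1$, they encode the rectangular standard Young tableaux with $d+1$ rows.

The $i$-th coordinate is raised by $s_{i-1}$ and lowered by $s_i$. For $1\le i\le d$, we call a factor $s_{i-1}s_j$ with $j\ge i$ a \emph{peak in direction $i$}. Its \emph{height} is the $i$-th coordinate of its middle vertex. We call a factor $s_js_i$ with $j\ge i$ a \emph{double descent in direction $i$}. Thus the peaks of a path are exactly the ascents of its word, and for $d=1$ both terms have their usual meaning.

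The symmetry of the Narayana numbers, which is the case $k=d=1$, has been extended in each of the two parameters separately. For $d=1$, Burstein \cite{Bu} used $(k+1)$-ary trees to show that the $k$ statistics counting non-rightmost peaks by height modulo $k$ and the number of double descents can be permuted arbitrarily. Heuberger, Selkirk and Wagner \cite{HSW} then studied down-steps by height modulo $k$, also for $d=1$. For $k=1$, Sulanke \cite{Su} showed that the number of peaks has a symmetric distribution in every dimension. This is an instance of Stanley's theorem on graded posets \cite{St}, and Elizalde \cite{El} gave a bijective proof.

We ask whether the symmetry survives when both $k$ and $d$ exceed $1$. There is reason to doubt it, since the associated posets are in general not graded and the enumeration is much harder. Indeed, our paths for $d=2$ are the model $(A,B,C)=(1,k,k^2)$ of Wallner \cite{Wa}. By his Theorem 3.3, their generating function is not D-finite if $k/(k+1)^2\notin\{\frac14,\frac12,\frac34\}$, that is, if $k\ge2$. In particular, they have no tree decomposition leading to an algebraic equation, as they do for $d=1$.

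In Section \ref{sec:main} we show that the symmetry nevertheless holds for all $k$ and $d$, in each direction independently. It comes from many small symmetric groups, each of which permutes $k+1$ local features of a path. We also expand the joint distribution positively in elementary symmetric polynomials.

In Section \ref{sec:ext} we treat walks and bridges with level steps, which answers the question that closes \cite{Bu}, and we show that only the divisors of $k$ can serve as moduli. We then classify all local symmetries of the same kind for an arbitrary naturally labeled poset.

\section{Main results}\label{sec:main}

Let $\mathcal{P}^{k,d}_n$ be the set of $d$-dimensional $k$-Dyck paths of down-size $n$. In such a path, the first occurrences of $s_0,s_1,\dots,s_d$ come in this order, and so do their last occurrences. Hence the last $s_{i-1}$ always begins a peak, which is the \emph{rightmost peak in direction $i$}.

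For $1\le i\le d$ and $0\le c\le k-1$, let $\st_{i,c}$ be the number of non-rightmost peaks in direction $i$ whose height is $c$ modulo $k$. Let $\st_{i,k}$ be the number of double descents in direction $i$.

\begin{theorem}\label{thm:main}
For any permutations $\pi_1,\dots,\pi_d$ of $\{0,1,\dots,k\}$, the arrays of statistics $(\st_{i,c})$ and $(\st_{i,\pi_i(c)})$ have the same joint distribution on $\mathcal{P}^{k,d}_n$.
\end{theorem}

This cannot be obtained by applying the case $d=1$ to each coordinate. The projection of a uniformly random path to one coordinate is not uniform in general, and a peak in direction $i$ need not be a peak of that projection.

We begin with a lemma on shuffles. It rests on the classical fact that a lattice path is determined by its turns. Recording the turns along one axis and the non-turns along the other is the convention of the rook matroids of Alexandersson and Jal \cite{AJ}.

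Let $\alpha=a_1\dots a_M$ and $\beta=b_1\dots b_N$ be words whose $M+N$ letters are regarded as distinct. Call the letters of $\alpha$ \emph{low} and those of $\beta$ \emph{high}. In a shuffle of $\alpha$ and $\beta$, \emph{flag} each low letter that is immediately followed by a high letter, and each high letter that is not immediately preceded by a low letter.

\begin{lemma}\label{lem:shuffle}
In a shuffle of $\alpha$ and $\beta$, the letter $b_y$ precedes $a_x$ if and only if at least $y$ of the letters
\begin{equation}\label{eq:list}
a_1,\dots,a_{x-1},\ b_1,\dots,b_y
\end{equation}
are flagged. Moreover, taking the set of flagged letters is a bijection from the shuffles to the $N$-element sets of letters.
\end{lemma}

\begin{proof}
Let $\varphi(b_j)=b_j$ if $b_j$ is flagged, and let $\varphi(b_j)$ be the low letter immediately before $b_j$ otherwise. Then $\varphi$ is a bijection from the high letters to the flagged letters.

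If $b_y$ precedes $a_x$, then $\varphi(b_1),\dots,\varphi(b_y)$ all belong to the list \eqref{eq:list}. Suppose instead that $a_x$ precedes $b_y$. Then every flagged letter of the list is one of $\varphi(b_1),\dots,\varphi(b_y)$. However, the first high letter after $a_x$ is some $b_j$ with $j\le y$, and $\varphi(b_j)=a_{x'}$ with $x'\ge x$. So at most $y-1$ letters of the list are flagged.

It follows that the flags determine the shuffle. Since there are $\binom{M+N}{N}$ shuffles and each has $N$ flags, the second statement follows.
\end{proof}

It is convenient to drop the orthant condition for the moment. Given $z\in\mathbb{Z}^d$ and arbitrary $n_0,\dots,n_d\ge0$, let $\mathcal{W}$ be the set of all walks that start at $z$ and have $n_i$ steps $s_i$. A \emph{flaw} of a walk is a pair $(i,y)$, $i\ge1$, such that its $y$-th step $s_i$ ends at a point with negative $i$-th coordinate.

\begin{definition}\label{def:slots}
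For $1\le i\le d$, the \emph{slots in direction $i$} are the symbols $u_{i,x}$ ($1\le x\le n_{i-1}$) and $v_{i,y}$ ($1\le y\le n_i$). Given $W\in\mathcal{W}$, we say that
\begin{itemize}
\item $u_{i,x}$ is \emph{marked} if the $x$-th step $s_{i-1}$ is immediately followed by some $s_j$ with $j\ge i$;
\item $v_{i,y}$ is \emph{marked} unless the $y$-th step $s_i$ is immediately preceded by some $s_j$ with $j<i$.
\end{itemize}
Write $\mathcal{M}(W)$ for the set of marked slots. The \emph{color} of $u_{i,x}$ is the remainder of $z_i+x$ modulo $k$, and the color of $v_{i,y}$ is $k$. For $y\in\mathbb{Z}$, the \emph{block} $B_{i,y}$ consists of those of the following slots that exist:
\[
v_{i,y}\qquad\text{and}\qquad u_{i,x}\ \text{ with }\ k(y-1)\le z_i+x<ky.
\]
A block is \emph{complete} if it has $k+1$ slots, in which case it has one of each color.
\end{definition}

A marked slot $u_{i,x}$ is a peak, and its color is the height of that peak modulo $k$. A marked slot $v_{i,y}$ is a double descent, unless it belongs to the first step of the walk.

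\begin{theorem}\label{thm:action}
For every block $B$, the symmetric group of $B$ acts on $\mathcal{W}$ so that $gW$ has the same flaws as $W$ and $\mathcal{M}(gW)=g\,\mathcal{M}(W)$. Here $g$ fixes all slots outside $B$, in every direction.
\end{theorem}

\begin{proof}
Let $B$ be a block in direction $i$. Call the steps $s_j$ with $j<i$ low and the others high, so that $W$ is a shuffle of its low subword $\alpha$ and its high subword $\beta$. Identify $u_{i,x}$ with the $x$-th letter $s_{i-1}$ of $\alpha$, and $v_{i,y}$ with the $y$-th letter $s_i$ of $\beta$. A slot in direction $i$ is then marked exactly when its letter is flagged. Define $gW$ to be the shuffle of the same two words whose set of flagged letters is the image under $g$ of that of $W$. By Lemma \ref{lem:shuffle}, this is a group action, and it has the required effect on the slots in direction $i$.

Only flags on letters $s_{i-1}$ and $s_i$ can change. The slots in a direction $h\ne i$ are read from $\alpha$, $\beta$ and the flags as follows.
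\begin{itemize}
\item For $h<i$, the slot $u_{h,x}$ is marked if and only if its letter $s_{h-1}$ is flagged or the next letter of $\alpha$ has index at least $h$.
\item For $h<i$, the slot $v_{h,y}$ is unmarked if and only if the letter of $\alpha$ before its letter $s_h$ has index less than $h$ and is unflagged.
\item For $h>i$, the slot $u_{h,x}$ is marked if and only if the letter of $\beta$ after its letter $s_{h-1}$ has index at least $h$ and is flagged.
\item For $h>i$, the slot $v_{h,y}$ is unmarked if and only if its letter $s_h$ is unflagged or the previous letter of $\beta$ has index less than $h$.
\end{itemize}
Each of these conditions involves only flags on letters of index less than $i-1$ or greater than $i$. So the marks in direction $h$ do not change.

The flaws in a direction $h\ne i$ depend only on the relative order of the letters $s_{h-1}$ and $s_h$, which is given by $\alpha$ or by $\beta$. Finally, $(i,y)$ is a flaw if and only if fewer than $X=ky-z_i$ steps $s_{i-1}$ precede the $y$-th $s_i$. This does not depend on $W$ unless $1\le X\le n_{i-1}$, and in that case it says that the $y$-th $s_i$ precedes the $X$-th $s_{i-1}$. The list \eqref{eq:list} for these two letters contains every block $B_{i,y'}$ with $y'\le y$ and is disjoint from the other blocks in direction $i$. Hence $g$ preserves the number of flags in the list, and by Lemma \ref{lem:shuffle} it preserves the order of the two letters.
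\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $z=0$ and $n_i=k^{d-i}n$, so that $\mathcal{P}^{k,d}_n$ is the set of walks in $\mathcal{W}$ without flaws. The complete blocks in direction $i$ are $B_{i,2},\dots,B_{i,n_i}$. There are two more nonempty blocks,
\[
B_{i,1}=\{u_{i,1},\dots,u_{i,k-1},v_{i,1}\}\qquad\text{and}\qquad B_{i,n_i+1}=\{u_{i,n_{i-1}}\}.
\]
The first step of index at least $i$ in a path is $s_i$, and at least $k$ steps $s_{i-1}$ precede it. So $B_{i,1}$ has no marked slot. The slot in $B_{i,n_i+1}$ is the rightmost peak. Therefore $\st_{i,c}$ is the number of marked slots of color $c$ in the complete blocks in direction $i$.

Now go through the complete blocks in any fixed order, and on each $B_{i,y}$ apply the permutation that acts on colors as $\pi_i$. By Theorem \ref{thm:action}, the composition is a bijection $\Phi$ of $\mathcal{P}^{k,d}_n$ with $\st_{i,\pi_i(c)}(\Phi(W))=\st_{i,c}(W)$.
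\end{proof}

For $k=1$, a complete block has two slots, and transposing them corresponds to the local move from which Elizalde builds his involution \cite[Definition 3.5]{El}.

\begin{example}
Let $k=d=n=2$, and write $a,b,c$ for $s_0,s_1,s_2$. The following three paths form an orbit of the group of $B_{1,3}=\{u_{1,4},u_{1,5},v_{1,3}\}$. All have the high subword $bbcbbc$.
\[
\begin{array}{c|c|c}
\text{path}&\text{marked slots in }B_{1,3}&(\st_{1,0},\st_{1,1},\st_{1,2})\\ \hline
aaab\,ab\,ac\,aab\,abc&u_{1,4},\ u_{1,5}&(1,3,0)\\
aaab\,ab\,aaacb\,abc&u_{1,4},\ v_{1,3}&(1,2,1)\\
aaab\,aab\,aacb\,abc&u_{1,5},\ v_{1,3}&(0,3,1)
\end{array}
\]
\end{example}

Summing over the directions gives exact averages, even though we have no closed formula for the number of paths. Let $\pk_c=\sum_i\st_{i,c}$ for $0\le c\le k-1$, and let $\pk=\sum_c\pk_c$ and $\dd=\sum_i\st_{i,k}$.

\begin{corollary}\label{cor:mean}
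Let $\nu=(1+k+\dots+k^{d-1})n-d$. On $\mathcal{P}^{k,d}_n$, each of $\pk_0,\dots,\pk_{k-1},\dd$ has the same distribution as $\nu-\pk$. The average number of peaks of a path, rightmost ones included, is $d+k\nu/(k+1)$.
\end{corollary}

\begin{proof}
Every step other than $s_0$ is the second step of either a peak or a double descent, and $d$ of the peaks are rightmost. So $\pk+\dd=n_1+\dots+n_d-d=\nu$. By Theorem \ref{thm:main}, the $k+1$ statistics are equidistributed, and hence each has mean $\nu/(k+1)$.
\end{proof}

We next compute the joint distribution. Let $\mathbf{j}=(j_{i,y})$ be an array of nonnegative integers, where $1\le i\le d$ and $1\le y\le n_i=k^{d-i}n$. Let $K(\mathbf{j})$ be the number of ways to choose integers
\[
0=F_i(1)\le F_i(2)\le\dots\le F_i(n_i)\qquad(1\le i\le d-1)
\]
so that, with $F_0=F_d=0$, we have for all $i$ and $y$
\begin{equation}\label{eq:K}
j_{i,1}+\dots+j_{i,y}\le y-1+F_i(y)-F_{i-1}(ky),\qquad\text{with equality if }y=n_i.
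\end{equation}
The case $y=1$ forces $j_{i,1}=0$. Let $e_j$ denote the $j$-th elementary symmetric polynomial.

\begin{theorem}\label{thm:formula}
We have
\[
\sum_{W\in\mathcal{P}^{k,d}_n}\ \prod_{i=1}^d\prod_{c=0}^k q_{i,c}^{\st_{i,c}(W)}
=\sum_{\mathbf{j}}K(\mathbf{j})\prod_{i=1}^d\prod_{y=2}^{n_i}e_{j_{i,y}}(q_{i,0},\dots,q_{i,k}).
\]
\end{theorem}

The proof uses a variant of Elizalde's arrow encoding \cite{El}, built one letter value at a time in the manner of Fran\c{c}on and Viennot \cite{FV}.

\begin{proof}
For a path $W$, let $F_i(y)$ be the number of factors $s_as_b$ with $a<i<b$ that occur before the $y$-th $s_i$. No such factor occurs before the first $s_i$ or after the last one. It suffices to show that $W\mapsto(\mathcal{M}(W),F)$ is a bijection onto the set of pairs $(\mathcal{M},F)$ such that $\mathcal{M}$ is a set of slots containing every $u_{i,n_{i-1}}$, and $F$ is counted by $K(\mathbf{j})$ for $j_{i,y}=|\mathcal{M}\cap B_{i,y}|$.

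Let $W_i$ be obtained from $W$ by replacing each maximal run of steps of index greater than $i$ with a single star $*$. Then $W_d=W$, and $W_0$ is determined by the marks on the slots $u_{1,x}$. For $i\ge1$, the word $W_i$ arises from $W_{i-1}$ by replacing the stars with nonempty words in $s_i$ and $*$ that have no two adjacent stars. Write these words in order, with a bar before each one, and call the result $V_i$. It factors uniquely into pieces of the five forms
\[
|{*},\qquad s_i,\qquad |s_i,\qquad s_i{*},\qquad |s_i{*}.
\]
The piece containing the $y$-th $s_i$ has a bar if and only if $v_{i,y}$ is unmarked. It has a star if and only if $i<d$ and $u_{i+1,y}$ is marked. Exactly $F_i(y)$ pieces $|{*}$ precede it, and none follows the last $s_i$. Thus $(\mathcal{M},F)$ determines every $V_i$, and hence $W$.

Conversely, a pair $(\mathcal{M},F)$ prescribes $W_0$ and a sequence of pieces $V_i$ for each $i$. These come from a word $W$ exactly when each $V_i$ begins with a bar and has as many bars as $W_{i-1}$ has stars. The number of bars before the $y$-th $s_i$ in $V_i$ is
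\begin{equation}\label{eq:bars}
y-|\mathcal{M}\cap\{v_{i,1},\dots,v_{i,y}\}|+F_i(y),
\end{equation}
and the number of stars before the $ky$-th $s_{i-1}$ in $W_{i-1}$ is
\begin{equation}\label{eq:stars}
|\mathcal{M}\cap\{u_{i,1},\dots,u_{i,ky-1}\}|+F_{i-1}(ky).
\end{equation}
Exactly one star follows the last $s_{i-1}$. So the total numbers of bars and stars agree if and only if equality holds in \eqref{eq:K} for $y=n_i$. The case $y=1$ of \eqref{eq:K} ensures that $V_i$ begins with a bar. Finally, $W$ stays in the orthant if and only if the $y$-th $s_i$ comes after the $ky$-th $s_{i-1}$ for all $i$ and $y$. This means that \eqref{eq:bars} exceeds \eqref{eq:stars}, which is the inequality in \eqref{eq:K}.
\end{proof}

Permuting the marks within blocks while keeping $F$ fixed gives an action on $\mathcal{P}^{k,d}_n$ of the whole group $(S_{k+1})^{\nu}$, with one factor for each complete block.

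\begin{example}
For $d=1$, the cycle lemma shows that exactly one of the $n$ cyclic shifts of a sequence $\mathbf{j}$ with sum $n-1$ satisfies \eqref{eq:K}. Hence there are $\frac1n\prod_c\binom{n}{r_c}$ paths with statistics $(r_0,\dots,r_k)$ summing to $n-1$, which is the formula of \cite{Bu}.

For $k=d=n=2$, write $e_j$ and $e'_j$ for the elementary symmetric polynomials in the variables $q_{1,c}$ and $q_{2,c}$, respectively. The $279$ paths have the generating polynomial
\[
(e_1^3+3e_1e_2+e_3)\,e'_1+2e_1^2e_2+2e_2^2+5e_1e_3 .
\]
\end{example}

\section{Extensions and generalizations}\label{sec:ext}

\subsection{Walks and bridges with level steps}

Burstein \cite{Bu} observed that his statistics lose their symmetry on walks and bridges, and asked for a generalization that covers them. The blocks tell us which peaks and double descents should be counted.

Allow any set of \emph{level steps}, which leave the position unchanged and may have various lengths and colors. Define slots, blocks and flaws as before, by counting only the non-level steps. Call $u_{i,x}$ \emph{weakly marked} if the $x$-th $s_{i-1}$ is immediately followed by a level step or by some $s_j$ with $j\ge i$. Call $v_{i,y}$ weakly marked unless the $y$-th $s_i$ is immediately preceded by some $s_j$ with $j<i$. We refer to these two kinds of weakly marked slots as \emph{weak peaks} and \emph{weak double descents}. Let $w_{i,c}$ be the number of weakly marked slots of color $c$ in the complete blocks in direction $i$.

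\begin{theorem}\label{thm:walks}
Fix a starting point, the number of steps of each kind, and a set of flaws. On the walks with these data, the arrays $(w_{i,c})$ and $(w_{i,\pi_i(c)})$ have the same joint distribution for any permutations $\pi_1,\dots,\pi_d$ of $\{0,\dots,k\}$.
\end{theorem}

\begin{proof}
Such a walk consists of a walk $W\in\mathcal{W}$ and a possibly empty run of level steps at each vertex of $W$. Set aside the initial vertex and the $n_d$ endpoints of the steps $s_d$. Each remaining vertex is the endpoint of a step $s_a$ with $a<d$. If the next step is $s_b$ with $b>a$, assign the vertex to the $v$-slot of that next step. Otherwise, assign it to the $u$-slot of the step $s_a$.

This is a bijection from the remaining vertices to the unmarked slots of $W$. A slot is weakly marked if and only if it is marked in $W$ or its assigned vertex carries a nonempty run. For a permutation $g$ of a block, replace $W$ by $gW$, move the run assigned to each unmarked slot $s$ to the slot $g(s)$, and keep the $n_d+1$ runs that were set aside. This bijection preserves the data and permutes the weakly marked slots by $g$. Apply it to every complete block, as in the proof of Theorem \ref{thm:main}.
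\end{proof}

By summing over the data, we obtain the same symmetry on all walks of a given length, with or without a prescribed endpoint or number of flaws. For \emph{bridges}, that is, walks from the origin to the origin, nothing needs to be discarded.

\begin{corollary}
On bridges of a given length, count all weak peaks in direction $i$ by height modulo $k$, and count all weak double descents in direction $i$. The joint distribution of these $d(k+1)$ statistics is invariant under permutations within each direction.
\end{corollary}

\begin{proof}
Translate the bridges to start at $z=(-1,\dots,-1)$, which only shifts the residues cyclically. Since $n_{i-1}=kn_i$, every nonempty block is now complete, and Theorem \ref{thm:walks} applies.
\end{proof}

For $d=1$, these statistics differ from those of \cite{Bu} only in boundary conventions: the rightmost weak peak is counted, an initial level step is not a weak peak, and an initial down-step is a weak double descent.

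\subsection{Other moduli}

The modulus $k$ in Theorem \ref{thm:main} is essentially the only possible one, even for a single down-size.

\begin{proposition}
Let $m\ge2$ and $k^{d-1}n\ge2$. The $m$ statistics that count non-rightmost peaks in direction $1$ by height modulo $m$ have a symmetric joint distribution on $\mathcal{P}^{k,d}_n$ if and only if $m$ divides $k$.
\end{proposition}

\begin{proof}
If $m\mid k$, group the residues modulo $k$ and apply Theorem \ref{thm:main}.

For the converse, consider the paths with exactly one non-rightmost peak in direction $1$. They are the words $s_0^x\,\beta'\,s_0^{n_0-x}\,\beta''$, where $k\le x<n_0$, the word $\beta'\beta''$ in $s_1,\dots,s_d$ satisfies the conditions on coordinates $2,\dots,d$, and $\beta'$ is nonempty with at most $\lfloor x/k\rfloor$ letters $s_1$. The peak has height $x$. The number of these paths for a given $x$ is thus of the form $c_{\lfloor x/k\rfloor}$, where $0=c_0<c_1<\dots<c_J$ and $J=n_1-1$.

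Let $\zeta$ be a primitive $m$-th root of unity, and let $\omega=\zeta^k$. If the distribution is symmetric, then all residues of $x$ modulo $m$ occur equally often, so
\[
0=(1-\zeta)\sum_{x=k}^{n_0-1}c_{\lfloor x/k\rfloor}\zeta^x=\sum_{j=1}^J(c_j-c_{j-1})\,\omega^j-c_J\,\omega^{J+1}.
\]
The numbers $c_j-c_{j-1}$ are positive and sum to $c_J$. The equality case of the triangle inequality gives $\omega^J=\omega^{J+1}$, and hence $m\mid k$.
\end{proof}

\subsection{Linear extensions of posets}

Our paths are the linear extensions of a poset, so it is natural to ask which posets have blocks. Let $\prec$ be any partial order on $[N]$ that is \emph{naturally labeled}, meaning that $p\prec q$ implies $p<q$. We write linear extensions as words. A \emph{descent} is a factor $qp$ with $q>p$; its \emph{top} is $q$ and its \emph{bottom} is $p$.

Give each element $p$ two slots. The slot $p^-$ is \emph{marked} if $p$ is a descent bottom, and $p^+$ is \emph{marked} if $p$ is not a descent top. Two slots are \emph{exchangeable} if transposing them preserves the distribution of the set of marked slots over all linear extensions. This is an equivalence relation, and the distribution is invariant under all permutations of each class.

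Write $p\lhd q$ if $p<q$ and $p\not\prec q$, and let
\[
R(p)=\{q:p\lhd q\},\qquad L(q)=\{p:p\lhd q\}.
\]
Call $p$ \emph{transitive} if $c\lhd p\lhd r$ implies $c\lhd r$.

\begin{theorem}\label{thm:poset}
In any naturally labeled poset:
\begin{itemize}
\item[(a)] for $p\ne p'$, the slots $p^-$ and $p'^-$ are exchangeable if and only if $p$ and $p'$ are transitive and $R(p)=R(p')$;
\item[(b)] for $q\ne q'$, the slots $q^+$ and $q'^+$ are exchangeable if and only if $q$ and $q'$ are transitive and $L(q)=L(q')$;
\item[(c)] the slots $p^-$ and $q^+$ are exchangeable if and only if $p$ and $q$ are transitive, $p\lhd q$, and $c\lhd r$ for all $c\in L(q)$ and $r\in R(p)$.
\end{itemize}
Every exchange is realized by an explicit involution on the linear extensions.
\end{theorem}

We need two lemmas. Say that $(T,B)$ \emph{occurs} if some linear extension has $T$ as its set of descent tops and $B$ as its set of descent bottoms. Let ${\downarrow}r=\{x:x\preceq r\}$.

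\begin{lemma}\label{lem:occur}
\begin{itemize}
\item[(i)] The pair $(\{r\},\{c\})$ occurs if and only if $c\lhd r$. If, in addition, $c\lhd x\lhd r$ for some $x$, then it occurs for at least two linear extensions.
\item[(ii)] If $c_1\lhd r_1$, $c_2\lhd r_2$, $c_1<c_2$, $r_1<r_2$ and $c_2\not\preceq r_1$, then $(\{r_1,r_2\},\{c_1,c_2\})$ occurs.
\end{itemize}
\end{lemma}

\begin{proof}
In (i), the condition $c\lhd r$ is clearly necessary. If it holds, then $I=[c-1]\cup{\downarrow}r$ is an order ideal with largest label $r$ whose complement has smallest label $c$. List $I$ in increasing order, and then its complement. If $c\lhd x\lhd r$, then $I\cup{\downarrow}x$ is a second such ideal.

For (ii), let $I_1=[c_1-1]\cup{\downarrow}r_1$ and $I_2=I_1\cup[c_2-1]\cup{\downarrow}r_2$. List $I_1$, $I_2\setminus I_1$ and $[N]\setminus I_2$, each in increasing order. The first run ends with $r_1$, the second goes from $c_1$ to $r_2$, and the third begins with $c_2$.
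\end{proof}

Given a threshold $t$, call the elements of $[t]$ low and the others high. A linear extension $\sigma$ is a shuffle of its low subword $\alpha$ and its high subword $\beta$. We now use Lemma \ref{lem:shuffle} with all words reversed. Thus a low letter is flagged if it immediately follows a high letter, and a high letter is flagged unless a low letter immediately follows it. For $c$ low and $r$ high, let $S(c,r)$ consist of the letters after $c$ in $\alpha$, the letter $r$, and the letters after $r$ in $\beta$. The lemma says that
\begin{equation}\label{eq:reverse}
c\text{ precedes }r\iff S(c,r)\text{ has at least as many flagged letters as high letters.}
\end{equation}

Call $p^-$ \emph{adapted} to $t$ if $p$ is low and all of $R(p)$ is high. Call $q^+$ adapted if $q$ is high and all of $L(q)$ is low. Given two adapted slots, let $\sigma^*$ be the shuffle of $\alpha$ and $\beta$ obtained by interchanging the flag status of their two letters. Clearly $\sigma^{**}=\sigma$.

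\begin{lemma}\label{lem:adapted}
An adapted slot is marked in a linear extension if and only if its letter is flagged. If $\sigma^*$ is a linear extension, then its marked slots are obtained from those of $\sigma$ by transposing the two chosen slots.
\end{lemma}

\begin{proof}
A low letter is a descent bottom if and only if it is flagged or the previous letter of $\alpha$ is larger. It is a descent top if and only if the next letter of $\alpha$ is smaller and unflagged. A high letter is a descent top if and only if it is unflagged or the next letter of $\beta$ is smaller. It is a descent bottom if and only if the previous letter of $\beta$ is larger and flagged.

If $p^-$ is adapted, then all letters before $p$ in $\alpha$ are smaller than $p$. If $q^+$ is adapted, then all letters after $q$ in $\beta$ are larger than $q$. In either case, the flag on the letter decides whether the adapted slot is marked, and it affects no other slot.
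\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poset}]
Reversing both $\prec$ and the labeling interchanges tops with bottoms and $L$ with $R$. So (b) follows from (a).

\emph{Sufficiency in (a).} Let $p<p'$ and $R=R(p)=R(p')$. Since $p'\notin R$, we have $p\prec p'$. Both slots are adapted to $t=p'$. By Lemma \ref{lem:adapted}, it is enough to show that $c$ precedes $r$ in $\sigma^*$ whenever $c$ is low, $r$ is high and $c\prec r$. This follows from \eqref{eq:reverse} if $S(c,r)$ contains both or neither of $p,p'$.

Otherwise, $c$ is weakly after $p$ and strictly before $p'$ in $\alpha$. Then $p\preceq c$ or $c\lhd p$. In both cases $r\notin R$, using the transitivity of $p$ in the second. Hence $p'\prec r$. Since $S(p',r)$ contains neither $p$ nor $p'$, the letter $p'$ precedes $r$ in $\sigma^*$, and therefore so does $c$.

\emph{Sufficiency in (c).} Both slots are adapted to $t=\max L(q)$. A low letter $c$ that is weakly after $p$ in $\alpha$ satisfies $p\preceq c$ or $c\lhd p$, and in both cases $c\in L(q)$. Dually, every high letter weakly before $q$ in $\beta$ lies in $R(p)$.

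Now let $c\prec r$ with $c$ low and $r$ high. By hypothesis, $c\notin L(q)$ or $r\notin R(p)$. Suppose that $c\notin L(q)$. Then $c\prec q$ and $c$ is before $p$ in $\alpha$. If $r$ is weakly before $q$ in $\beta$, then $S(c,r)$ contains both $p$ and $q$, and we are done. If not, use $S(c,q)$, which contains both letters: $c$ precedes $q$ in $\sigma^*$, and hence it precedes $r$.

Suppose instead that $r\notin R(p)$. Then $p\prec r$ and $r$ is after $q$ in $\beta$. If $c$ is weakly after $p$ in $\alpha$, then $S(c,r)$ contains neither $p$ nor $q$. If not, use $S(p,r)$, which contains neither: $p$ precedes $r$ in $\sigma^*$, and hence so does $c$. Thus $\sigma^*$ is always a linear extension.

\emph{Necessity in (a).} Let $p<p'$, with $p^-$ and $p'^-$ exchangeable. Lemma \ref{lem:occur}(i) gives $R(p)=R(p')$. So again $p\prec p'$, and both slots are adapted to $t=p'$. Every set $S(c,r)$ that contains $p$ also contains $p'$. By \eqref{eq:reverse}, the map $\sigma\mapsto\sigma^*$ therefore injects the linear extensions in which $p^-$ is marked and $p'^-$ is not into those in which $p'^-$ is marked and $p^-$ is not. By exchangeability, it is onto.

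Suppose that $p$ is not transitive, say $c\lhd p\lhd r$ and $c\prec r$. Choose a linear extension $\alpha'$ of $[p'-1]$ in which $p$ precedes $c$. Let $\beta'$ list the high elements of ${\downarrow}r$, and let $\beta''$ list the other high elements, both in increasing order. As $r\in R(p')$, the word $\tau=\alpha'\beta'p'\beta''$ is a linear extension, in which $p'^-$ is marked and $p^-$ is not. In $\tau^*$, the word $\beta'$ stands immediately before $p$, so $r$ precedes $c$. Hence $\tau$ is not in the image, a contradiction.

So $p$ is transitive. If $c\lhd p'\lhd r$, then $c\not\preceq p$ and $c\notin R(p)$, so $p\prec c$ or $c\lhd p$. Since $p\lhd r$, either case gives $c\lhd r$. Thus $p'$ is transitive as well.

\emph{Necessity in (c).} Exchangeability means that, whenever $q\notin T$ and $p\notin B$, the pairs $(T,B)$ and $(T\cup\{q\},B\cup\{p\})$ occur equally often. The pair $(\emptyset,\emptyset)$ occurs exactly once. By Lemma \ref{lem:occur}(i), it follows that $p\lhd q$ and that no $x$ satisfies $p\lhd x\lhd q$.

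Let $c\in L(q)$ and $r\in R(p)$. To show that $c\lhd r$, we may assume $c\ne p$ and $r\ne q$. If $c<p$ and $q<r$, apply Lemma \ref{lem:occur}(ii) to $c\lhd q$ and $p\lhd r$. It shows that $(\{q,r\},\{c,p\})$ occurs. Hence $(\{r\},\{c\})$ occurs, and $c\lhd r$.

Otherwise $p<c<q$ or $p<r<q$, which forces $p\prec c$ or $r\prec q$, respectively. In both cases $c\not\preceq r$, so it remains to exclude $r<c$. If $r<c$, then $p<r<c<q$, and Lemma \ref{lem:occur}(ii) applies to $p\lhd r$ and $c\lhd q$. As before, $(\{r\},\{c\})$ then occurs, which is impossible for $r<c$.

Finally, let $c\lhd p$. The pair $(\{p\},\{c\})$ occurs, and hence so does $(\{p,q\},\{c,p\})$. A linear extension with these tops and bottoms contains the factor $qpc$, so $c\in L(q)$. By what we have just proved, $c\lhd r$ for all $r\in R(p)$. Thus $p$ is transitive, and by duality so is $q$.
\end{proof}

\begin{example}
The paths in $\mathcal{P}^{k,d}_n$ are the linear extensions of a poset on the pairs $(i,x)$, where $(i,x)$ stands for the $x$-th step $s_i$. With the lexicographic labeling, $(i,x)\lhd(j,y)$ if and only if $i<j$ and $k^ix>k^jy$. So every element is transitive. Apart from the slots that are always marked or never marked, the classes given by Theorem \ref{thm:poset} are exactly
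\[
\{(i,y)^+\}\cup\{(i-1,x)^-: ky<x\le k(y+1)\},\qquad 1\le i\le d,\quad 1\le y<n_i .
\]
Each has $k+1$ slots. This gives a companion to Theorem \ref{thm:main} in which the descents of the word (its valleys) replace the ascents, and shows that none of these classes can be enlarged. For $d=1$, they are the complete blocks of Section \ref{sec:main}.
\end{example}

\bigskip

The necessity proofs above rely on the labeling being natural, and it remains open to classify the exchangeable slots for an arbitrary labeling. One may also ask for an analog of Theorem \ref{thm:main} in which the inequalities between the letter counts are indexed by the edges of a tree instead of a path. The proof of Theorem \ref{thm:action} still applies to each edge separately, but at a branch vertex the action for one edge can change the marks of another.

\end{document}
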